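# Answering Range Queries Between Local and Central Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A range query asks what fraction of a population has a value in a given interval. For $N$ users and a domain of size $D$, the optimal squared error under $\epsilon$-differential privacy is of order $\log^2 D/(\epsilon^2N)$ when each user randomizes her own value. It is of order $\log^3 D/(\epsilon N)^2$ when one curator holds a large dataset. The curator is far more accurate, yet pays one more logarithm. We ask where that logarithm enters.

Divide the users into $k$ groups of size $m$, each of which sends one private message. For $N\ge \log^3D/\epsilon^2$, we show that the optimal squared error is

$$\Theta\!\left(\frac{k\,\big(\log^2D+\log^3\min\{D,\,2+\epsilon m\}\big)}{\epsilon^2N^2}\right).$$

So the cubic term is governed by the size of the group. The upper bound comes from a new, exactly unbiased mechanism, which refines a private partition along a random binary search over the levels of the dyadic tree. It improves on the standard tree mechanism by a factor of up to $\log D$. The lower bound covers all non-interactive protocols, biased or not.

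## 1 Introduction

Distribution functions, quantiles and many predictive models are computed from counts over intervals. When the data are personal, the standard private solution places a binary tree of height $h=\log D$ over the domain and estimates the count at each node.

How the tree is used depends on who is trusted. A central curator *splits* the privacy budget across the $h$ levels, and the variance scales with $h^3$. Cormode, Kulkarni and Srivastava [1] showed that a user in the local model should instead *sample* one level, and the variance then scales with $h^2$. They single out this change of exponent as a key difference between the models. Both exponents are now known to be necessary [5, 7].

Much data sits between the two extremes. A household, a school or a clinic can pool its own records without trusting the aggregator. Should such a group sample or split? How large can it grow before it must pay the third logarithm?

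The known tools suggest that the cost arrives early. Any fixed mixture of sampling and splitting has variance $\Omega(h^3/\epsilon^2)$ once a group has $h^{3/2}/\epsilon$ members. Data-dependent central methods do better on a single small dataset, but they are biased, and bias accumulates across groups. We show that in fact a group of up to $2^{h^{2/3}}/\epsilon$ users needs, up to a constant, no more noise than a single user.

**Our contributions.** Write $L=\log\min\{D,2+\epsilon m\}$. We review earlier work in Section 2, and give the model and two building blocks in Section 3. Our results are as follows.

- We compute the variance of fixed mixtures of sampling and splitting (Section 4.2).
- We give an unbiased, $\epsilon$-differentially private mechanism that estimates every range count of a group with variance $O((h^2+L^3)/\epsilon^2)$ (Sections 4.3 and 4.4). Its message size and running time can be made polynomial in $m$ and $h$ (Section 4.5).
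- We prove a matching lower bound for all non-interactive protocols. This also determines the optimal variance of unbiased range counting in the central model, at every dataset size (Section 5).

Section 6 extends the approach to several dimensions and states what remains open.

## 2 Related Work

**Local range queries.** Level sampling for hierarchical histograms and Haar wavelets is analyzed in [1]. Edmonds, Nikolov and Ullman [7] relate non-interactive local protocols to factorization norms, which shows that a factor $h^2$ is needed. Liu, Chang and Hu [8] obtain a squared logarithm for the integrated error of distribution functions.

**Central range queries.** The tree mechanism appears in [2, 3, 4]. Harrison and Leeman [5] recently proved that its cubic squared error is optimal on dense data, and we use their theorem. The closest mechanism to ours is the private partition of Dwork, Naor, Reingold and Rothblum [6], which has error $O((h+\operatorname{polylog} m)/\epsilon)$ on $m$ records. It is biased, and it is essentially our first stage. Our main task is to remove its bias exactly, while adding only $O(h^2/\epsilon^2)$ variance.

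**Privacy for groups.** Our model is known as inter-silo record-level or federated differential privacy [9, 10]. In it, Hung and Yu [11] use tree mechanisms to estimate cumulative hazards, with rates that are tight up to polylogarithmic factors. Those factors are the subject of this paper.

**Techniques.** Removing bias with a sampled correction is a familiar idea in simulation [14] and in private mean estimation [12]. Recursing on half of a key's bits goes back to van Emde Boas [15]. Section 4.5 uses the Count Sketch [16]. Our lower bounds adapt three known arguments: independence of the parties' inputs given their messages [18], the augmented-index argument for thresholds [17], and the use of the Hilbert kernel against triangular matrices [19].

## 3 Model and Preliminaries

### 3.1 Privacy with Trusted Groups

Let $[n]=\{0,\dots,n-1\}$ and $D=2^h$ with $h\ge4$, and let $0<\epsilon\le1$. Logarithms are to base 2, except for $\ln$. Implied constants are absolute unless stated otherwise.

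There are $N=km$ users in $k$ groups of size $m$, and each user holds a *record* in $[D]$. The curator of group $i$ sees that group's records $X_i$ and sends one message $Y_i=M_i(X_i)$. We require

$$\Pr[M_i(X)\in O]\le e^\epsilon\Pr[M_i(X')\in O]$$

for every event $O$, whenever $X$ and $X'$ differ in one record. Public randomness is allowed, provided that this holds for each of its values. The case $m=1$ is the non-interactive local model, and $k=1$ is the central model.

We call a subroutine *$\eta$-private* if it satisfies the same inequality with parameter $\eta$ when one record is added or removed. An $(\epsilon/2)$-private mechanism meets the requirement above.

### 3.2 Partitions and Trees

**Private partition.** The routine $\mathrm{Cut}(w,\eta)$ takes a multiset of *digits* from $[2^w]$, where $w\ge1$. It is the partition of [6], except that we isolate the cut points.

Put $T=30w/\eta$. For $i\in[2^w]$, draw independent $\rho_i\sim\mathrm{Lap}(2/\eta)$ and $\nu_i\sim\mathrm{Lap}(4/\eta)$. Start with $p=0$ and scan $i=0,1,\dots,2^w-1$. Whenever

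$$\#\{\text{inputs in }[p,i]\}+\nu_i\ge T+\rho_p,$$

*mark* $i$ and set $p=i+1$. The output is a partition of $[2^w]$ into *cells*. Each marked digit is a cell by itself, and each maximal run of unmarked digits is a cell.

**Lemma 3.1.** Let $Z=\max_i|\rho_i|+\max_i|\nu_i|$, and fix a digit $i$.

(a) Cut is $\eta$-private, and $\Pr[Z>u]\le2^{w+1}e^{-\eta u/6}$ for $u\geq 0$.

(b) If $i$ is unmarked, then its cell contains at most $T+Z$ inputs that are less than or equal to $i$.

(c) If $\ell$ inputs are less than $i$, then the expected number of cells before the cell of $i$ is at most $2+4\ell/T$.

*Proof.* A fixed set of marks divides the scan into disjoint stretches, each ending at a mark or at the end of the domain. The probability of that set is a product over the stretches. Each factor is an outcome probability of AboveThreshold, which is $\eta$-private with these noise scales [13, Theorem 3.23]. One input affects one factor, which gives privacy. The tail bound is a union bound over the events $|\rho_i|>u/3$ and $|\nu_i|>2u/3$.

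Part (b) follows from the failure of the test at $i$.

For (c), suppose that $Z\le T/2$. Each stretch ending at a mark then holds at least $T/2$ inputs. So at most $2\ell/T$ marks precede $i$, and at most $1+4\ell/T$ cells precede its cell. The event $Z>T/2$ contributes at most $2^w\cdot2^{w+1}e^{-5w/2}<1$ to the expectation. ∎

**Noisy tree** [2, 3, 4]. Given the counts of $K$ ordered disjoint cells, $\mathrm{Tree}(\beta)$ builds a binary tree over them with $\Lambda=\lceil\log K\rceil+1$ levels. It adds $\mathrm{Lap}(\Lambda/\beta)$ to every node, which is $\beta$-private. Any prefix of the cells is a union of at most $\Lambda$ nodes, so it has an unbiased estimate with variance at most $2\Lambda^3/\beta^2$.

**Lemma 3.2.** If the cells come from $\mathrm{Cut}(h,\eta)$ on $m$ records, with $\eta\le\epsilon$, then $\mathbb E\Lambda^3=O(L^3)$.

*Proof.* We have $K\le D$, and Lemma 3.1(c) gives $\mathbb EK\le3+\epsilon m$. Apply Jensen's inequality to the concave function $x\mapsto\ln^3(x+e^2)$. ∎

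## 4 Range Queries

### 4.1 Problem Definition

We work with counts. Dividing squared errors by $N^2$ converts them to errors for fractions.

**Definition 4.1.** Let $R_I$ be the number of users whose record lies in the interval $I$. The *error* of a protocol is the maximum of $\mathbb E(\widehat R_I-R_I)^2$ over all inputs and intervals. Let $\mathcal E(k,m)$ be the infimum of the error over all protocols of Section 3.1.

**Theorem 4.2.** For all $k$ and $m$, an unbiased protocol achieves

$$\mathcal E(k,m)=O\big(k(h^2+L^3)/\epsilon^2\big).$$

Conversely, $\mathcal E(k,m)=\Omega\big(k(h^2+L^3)/\epsilon^2\big)$ whenever

$$\epsilon m\ge h\qquad\text{or}\qquad k\min\{1,\epsilon m\}^2\ge h^2. \tag{1}$$

Some condition like (1) is needed, since answering zero has error at most $N^2$. It holds for every grouping once $N\ge h^3/\epsilon^2$. Indeed, if $1\le\epsilon m<h$ then $k=N/m\ge h^2$, and if $\epsilon m<1$ then $k(\epsilon m)^2\ge N\epsilon^2\ge h^2$.

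Every range count is a difference of two prefix counts. For the rest of this section we therefore fix one group and one $t\in[D]$, and estimate the number $F(t)$ of its records that are less than $t$. The total $F(D)=m$ is public. The aggregator adds the groups' estimates, so the variances of independent unbiased estimates add.

### 4.2 Sampling and Splitting

The obvious compromise samples $g$ of the $h$ levels below the root, uniformly without replacement. It adds $\mathrm{Lap}(2g/\epsilon)$ to their nodes and scales by $h/g$. The choice $g=1$ is sampling, and $g=h$ is splitting.

**Fact 4.3.** The worst-case variance of this method for a prefix is $(h/g-1)m^2+8gh^2/\epsilon^2$.

*Proof.* A prefix uses at most one node per level. The counts of these nodes sum to at most $m$, and the sampling indicators are negatively correlated. This gives the upper bound. Equality holds when $t=D-1$ and every record is $0$. ∎

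If $m\ge h^{3/2}/\epsilon$, this is $\Omega(h^3/\epsilon^2)$ for every $g$. Having each user run the local protocol gives only the bound $O(mh^2/\epsilon^2)$.

Another option is to run Cut followed by Tree, and round $t$ down to the start of its cell. This can miss about $h/\epsilon$ records in every group, always in the same direction. The squared error of the sum can then be of order $k^2h^2/\epsilon^2$.

### 4.3 Recursive Level Halving (RLH)

Sampling is costly when it gambles on a large count. RLH therefore chooses its level gradually, discarding half of the remaining levels at a time. Before each coin toss, it privately counts most of the records that the toss would affect.

By padding with leading zeros, assume that $h=2^J$. This changes $h$ and $L$ by at most a factor of 2. List the bit positions from most to least significant. For $0\le j\le J$, divide them into $2^j$ consecutive *stage-$j$ blocks* of width $w_j=h/2^j$. For a block $b$ and a value $z$, let $\mathrm{pre}_b(z)$ be the bits of $z$ before $b$, and let $\mathrm{dig}_b(z)$ be the number formed by its bits in $b$.

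The budgets for partitioning and for counting are

$$\eta_j=\frac{\epsilon}{20}\Big(\frac45\Big)^{j},\qquad \beta_0=\frac\epsilon8,\qquad \beta_j=\frac{\epsilon}{24}\Big(\frac23\Big)^{J-j}\quad(1\le j\le J).$$

The threshold of $\mathrm{Cut}(w_j,\eta_j)$ is then $T_j=600\,(5/8)^j\,h/\epsilon$.

**Perturbation.** The curator maintains a partition of $[D]$ into intervals called *bins*, starting with the single bin $[D]$. Each stage $j=0,\dots,J$ has four steps.

1. *Halve.* Let $b_0$ be the block of all positions. For $j\ge1$, let $b_j$ be a uniformly random half of $b_{j-1}$.
2. *Separate.* Split each bin according to the value of $\mathrm{pre}_{b_j}$. Call the pieces *segments*.
3. *Cut.* In each segment, run $\mathrm{Cut}(w_j,\eta_j)$ on the digits $\mathrm{dig}_{b_j}$ of its records. Split the segment into new bins according to the cell containing the digit. At stage $J$, where digits are single bits, simply mark both digits.
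4. *Count.* At stage $0$, apply $\mathrm{Tree}(\beta_0)$ to the bin counts. At later stages, add $\mathrm{Lap}(1/\beta_j)$ to each bin count.

These steps apply to all segments and bins, including those without records. The message consists of the blocks, marks and noisy counts of all stages.

**Aggregation.** Let $S_j$ and $C_j$ be the segment and the new bin that contain $t$ at stage $j$. Let $A_j$ be the number of records of $S_j$ in bins before $C_j$, and let $\widehat A_j$ be its estimate from step 4. The aggregator uses

$$\widehat F(t)=\sum_{j=0}^J2^j\widehat A_j .$$

**Privacy.** The blocks do not depend on the data. Given the earlier outputs, a record lies in one segment and one bin at each stage. By composition, the privacy parameter is at most $\sum_j\eta_j+\sum_j\beta_j\le\epsilon/4+\epsilon/4=\epsilon/2$.

**Key difference from the local and centralized cases.** If no call to Cut marks a digit, only stage $J$ contributes, and RLH is level sampling with Laplace noise. If stage $0$ marks every digit, only that stage contributes, and RLH is the central tree. Between these extremes, the data determine the rate at which each part of an answer is sampled.

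### 4.4 Error Behavior of RLH

Let $\ell_j$ be the number of records $z\in S_j$ with $\mathrm{dig}_{b_j}(z)<\mathrm{dig}_{b_j}(t)$. Let $r_j$ be the number of these that lie in $C_j$, which are the records that stage $j$ leaves uncounted. Then

$$\ell_0=F(t),\qquad A_j=\ell_j-r_j,\qquad r_J=0. \tag{2}$$

**Lemma 4.4.** The estimate $\widehat F(t)$ is unbiased, and

$$\operatorname{Var}\widehat F(t)\le\sum_{j=0}^J4^j\,\mathbb E(\widehat A_j-A_j)^2+\sum_{j=0}^{J-1}4^j\,\mathbb Er_j^2 .$$

*Proof.* By (2),

$$\widehat F(t)-F(t)=\sum_{j=0}^J2^j(\widehat A_j-A_j)+\sum_{j=0}^{J-1}2^j(2\ell_{j+1}-r_j).$$

Given all blocks and marks, the second sum is fixed, and the terms of the first are independent with mean zero.

Now condition only on the blocks and marks of stages $0,\dots,j$. Each record counted by $r_j$ first differs from $t$ at a position inside $b_j$. The records counted by $\ell_{j+1}$ are exactly those among them for which this position lies in $b_{j+1}$. Hence $2\ell_{j+1}-r_j$ has conditional mean zero and absolute value at most $r_j$. The terms of the second sum are thus martingale differences, and the lemma follows. ∎

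Lemma 3.1(b) says that $r_j$ is at most about $T_j$. That is not enough. It would charge about $h^2/\eta_j^2$ to each of the $J$ stages, while the $\eta_j$ must share one budget. The next lemma gains almost a further factor of $2^j$, because a single threshold bounds the *total* residue over all stage-$j$ blocks.

**Lemma 4.5.** For $0\le j<J$, we have $\mathbb Er_j^2=O\big(2^{-j}(1+j)^2\,T_j^2\big)$.

*Proof.* Imagine that the curator continues into both halves at every stage, with independent noise. This defines a segment $S_b$, a bin $C_b$ and a residue $r_b$ for every block $b$. The real execution follows an independent uniform path through this tree of executions. Hence

$$\mathbb Er_j^2=2^{-j}\,\mathbb E\sum_b r_b^2,$$

where $b$ ranges over the stage-$j$ blocks. Let $Z^*$ be the largest value of $Z$ among the $2^j$ calls to Cut that split the segments $S_b$. We claim that

$$\sum_br_b\le T_j+Z^*. \tag{3}$$

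If the digit of $t$ is marked in a block, then it forms a cell by itself, and that block's residue is zero. We may therefore assume that it is unmarked in some stage-$j$ block. Let $b$ be the first such block. By Lemma 3.1(b), the set

$$W=\{z\in C_b:\ \mathrm{dig}_b(z)\le\mathrm{dig}_b(t)\}$$

holds at most $T_j+Z^*$ records. These include the records counted by $r_b$.

Let $b'$ be a later stage-$j$ block, and let $z$ be counted by $r_{b'}$. Let $a$ be the smallest block containing both $b$ and $b'$, so that $b$ lies in its first half and $b'$ in its second. Then $z\in C_{b'}\subseteq C_a$, and $z$ agrees with $t$ on every bit before $b'$. The splits leading from $C_a$ to $C_b$ read only bits up to the end of the first half of $a$. None of them separates $z$ from $t$. So $z\in C_b$ and $\mathrm{dig}_b(z)=\mathrm{dig}_b(t)$, which gives $z\in W$.

No record is counted by two residues, since a record counted in a block first differs from $t$ inside that block. This proves (3).

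By Lemma 3.1(a) and a union bound, $\Pr[Z^*>u]\le2^{j+w_j+1}e^{-\eta_ju/6}$. Integrating gives

$$\mathbb E(Z^*)^2=O\big((w_j+j)^2/\eta_j^2\big)=O\big((1+j)^2T_j^2\big).$$

The lemma follows from (3) and $\sum_br_b^2\le(\sum_br_b)^2$. ∎

**Theorem 4.6.** RLH satisfies $\operatorname{Var}\widehat F(t)=O((h^2+L^3)/\epsilon^2)$.

*Proof.* By Lemma 4.5 and the value of $T_j$,

$$\sum_{j<J}4^j\,\mathbb Er_j^2=O\Big(\frac{h^2}{\epsilon^2}\sum_{j\ge0}(1+j)^2\Big(\frac{25}{32}\Big)^j\Big)=O(h^2/\epsilon^2).$$

It remains to bound the counting noise. At stage $0$, Lemma 3.2 gives $\mathbb E(\widehat A_0-A_0)^2=O(L^3/\epsilon^2)$.

For $1\le j<J$, we have $\ell_j\le r_{j-1}$, so Lemma 4.5 gives $\mathbb E\ell_j=O(T_{j-1})=O(T_j)$. By Lemma 3.1(c), the expected number of noisy counts in $\widehat A_j$ is at most $2+4\,\mathbb E\ell_j/T_j=O(1)$. At stage $J$ there is at most one. Each has noise variance $2/\beta_j^2$, so

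$$\sum_{j=1}^J4^j\,\mathbb E(\widehat A_j-A_j)^2=O\Big(\frac{4^J}{\epsilon^2}\sum_{j=1}^J\Big(\frac9{16}\Big)^{J-j}\Big)=O(h^2/\epsilon^2).$$

Lemma 4.4 completes the proof. ∎

This proves the upper bound in Theorem 4.2.

### 4.5 Reducing Communication

As described, RLH can report on about $D$ segments. Hashing avoids this. Put $B=\lceil\epsilon m\rceil^2$, and identify each segment by its left endpoint. At each stage $j\ge1$, draw a fresh universal hash function into $B$ buckets and, independently, fresh pairwise independent uniform signs $\sigma(S)\in\{\pm1\}$. Both functions are included in the message.

In step 3, run Cut once per bucket, on the digits of all records whose segments hash there. Use its cells to split each of those segments. In step 4, report for each bucket and cell the sum of its records' signs, plus $\mathrm{Lap}(1/\beta_j)$. The estimate $\widehat A_j$ is $\sigma(S_j)$ times the sum of the reports, in the bucket of $S_j$, for the cells before that of $\mathrm{dig}_{b_j}(t)$.

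**Lemma 4.7.** This version is $(\epsilon/2)$-private and unbiased, and satisfies Theorem 4.6. Its message contains $O(\lceil\epsilon m\rceil^2\log h)$ numbers in expectation.

*Proof.* At each stage $j\ge1$, a record still enters at most one call to Cut and changes one count by 1. So the privacy analysis is unchanged. The bound of Lemma 3.1(b) for a bucket also holds for each segment in it, so Lemma 4.5 is unchanged.

Other segments contribute at most $m/B\le1/\epsilon\le T_j$ records to the bucket of $S_j$ in expectation. Hence $\widehat A_j$ still uses $O(1)$ reports in expectation.

The signs do not affect the marks. Given all blocks, buckets and marks, the contributions of colliding segments have mean zero and are independent across stages. Lemma 4.4 therefore still applies. If segment $S$ holds $m_S$ records, collisions add at most $\sum_Sm_S^2/B\le1/\epsilon^2$ to $\mathbb E(\widehat A_j-A_j)^2$. With the weights $4^j$, this totals $O(h^2/\epsilon^2)$.

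Finally, Lemma 3.1(c) bounds the expected number of cells per stage by $O(B+\epsilon m)$. ∎

Cut need not visit every digit. Between consecutive occupied digits, the waiting time to the next mark is geometric given $\rho_p$, and can be sampled directly. The curator thus uses $\operatorname{poly}(m,h)$ arithmetic and sampling operations in expectation.

## 5 Lower Bounds

We now write $F_i(t)$ for the prefix count of group $i$, and $F(t)=\sum_iF_i(t)$. Each proof uses a distribution on inputs and queries that does not depend on the protocol, so we may condition on any public randomness. Users whose records we do not specify hold $D-1$, and are never counted. Information is measured in nats.

**Lemma 5.1.** Suppose that $t$ is random and that $X_1,\dots,X_k$ are independent given $t$. Then

$$\mathbb E\big(\widehat F(t)-F(t)\big)^2\ge\sum_i\mathbb E\operatorname{Var}\big(F_i(t)\mid t,Y_i\big).$$

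*Proof.* Given $t$, the pairs $(X_i,Y_i)$ are independent. So the inputs remain independent given $t$ and all messages, and the conditional law of $X_i$ depends only on $(t,Y_i)$. Expected squared error is at least expected conditional variance, and the conditional variances add. ∎

### 5.1 Large Groups

**Lemma 5.2.** With $s=\min\{m,\lfloor h/(4\epsilon)\rfloor\}$, we have $\mathcal E(k,m)\ge ks^2/8$.

*Proof.* Choose $l$ uniformly from $\{1,\dots,h\}$, and a uniform string $v$ of $l-1$ bits. Let $t=v10\cdots0$, which determines $l$ and $v$. In each group independently, give $s$ users a common value $z$, uniform among the values that begin with $v$. Then $F_i(t)=s(1-z_l)$, where $z_l$ is the $l$th bit of $z$.

For a single group, $z$ is uniform on $[D]$, and $(z,Y_i)$ is independent of $l$. Changing $z$ changes $s$ records, so the message has likelihood ratios at most $e^{s\epsilon}$. Hence $I(z;Y_i)\le s\epsilon\le h/4$. By the chain rule,

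$$I(z_l;Y_i\mid l,v)=I(z;Y_i)/h\le1/4.$$

Let $\lambda=\Pr[z_l=1\mid t,Y_i]$. Pinsker's inequality gives $\mathbb E(\lambda-\frac12)^2\le\frac18$, so $\mathbb E\,\lambda(1-\lambda)\ge\frac18$. Now apply Lemma 5.1. ∎

If $\epsilon m\ge h$, this bound is $\Omega(kh^2/\epsilon^2)$.

### 5.2 Many Groups

**Lemma 5.3.** If $k\min\{1,\epsilon m\}^2\ge h^2$, then $\mathcal E(k,m)=\Omega(kh^2/\epsilon^2)$.

*Proof.* Put $s=\min\{m,\lfloor1/\epsilon\rfloor\}$ and $\alpha=s\epsilon$. Then $\alpha\le1$ and $\alpha\sqrt k\ge h/2$. Put $n=D/4$ and $H=\sum_{u=1}^n1/u$, so that $h/3\le H\le h$.

Choose $t$ uniformly from $\{n,\dots,3n-1\}$. In each group independently, give $s$ users a common value $z=t+u$, where

$$\Pr[u]=\frac{1-\gamma\operatorname{sgn}(u)}{2H|u|},\qquad0<|u|\le n.$$

We compare $\gamma=0$ with $\gamma=\gamma_1=H/(20\alpha\sqrt k)\le1/10$.

Fix a group. Let $q(y\mid z)$ be the density of its message with respect to the message's law when $z=0$. Privacy gives $e^{-\alpha}\le q\le e^\alpha$, so $f_y(z)=q(y\mid z)-1$ satisfies $|f_y|\le2\alpha$. Given $t$, the message densities under the two hypotheses differ, up to sign, by

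$$\frac{\gamma_1}{2H}\,G_y(t),\qquad\text{where}\quad G_y(t)=\sum_{0<|u|\le n}\frac{f_y(t+u)}u .$$

We use the classical bound $|\sum_{u=1}^n\sin(u\theta)/u|\le2$, valid for all $n$ and $\theta$ [20]. It shows that the kernel defining $G_y$ has Fourier transform bounded by 4. Extending $f_y$ by zero and applying Parseval's identity gives $\sum_tG_y(t)^2\le64\alpha^2D$. Since $t$ takes $D/2$ values, $\mathbb E_tG_y(t)^2\le128\alpha^2$.

Both message densities are at least $1/e$. Their $\chi^2$ divergence, averaged over $t$, is therefore at most $32e\,\gamma_1^2\alpha^2/H^2\le1/(4k)$. Hence the two laws of $(t,Y_1,\dots,Y_k)$ have KL divergence at most $1/4$. Their total variation distance is at most $8^{-1/2}<1/2$.

Choose between the hypotheses with a fair coin. Let $\mu=ks(1+\gamma)/2$ be the mean of $F(t)$ under the chosen one. Its two possible values differ by $\Delta=H\sqrt k/(40\epsilon)$. Every test errs with probability at least $1/4$, so $\mathbb E(\widehat F(t)-\mu)^2\ge\Delta^2/16$. Also $\mathbb E(F(t)-\mu)^2\le ks^2/4$. Therefore

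$$\Delta^2/16\le2\,\mathcal E(k,m)+ks^2/2\le6\,\mathcal E(k,m).$$

The last step uses Lemma 5.2, whose value of $s$ is at least the present one because $h\ge4$. ∎

### 5.3 The Cubic Term

We use the following case of Harrison and Leeman [5, Theorem 1]. There are constants $c>0$ and $n_0$ such that, for $n\ge n_0$, every mechanism $M:\{0,1\}^n\to\mathbb R^n$ that is $(1,1/n)$-differentially private with respect to one bit flip satisfies

$$\max_x\ \frac1n\sum_{t=1}^n\mathbb E\Big(M(x)_t-\sum_{j\le t}x_j\Big)^2\ge c\ln^3n. \tag{4}$$

The mechanism may be biased, and may see all of $x$ in advance.

**Lemma 5.4.** If $L$ exceeds a sufficiently large constant, then $\mathcal E(k,m)=\Omega(kL^3/\epsilon^2)$.

*Proof.* Put $s=\lfloor1/\epsilon\rfloor$ and $n=\min\{D-1,\lfloor m/s\rfloor\}$. Then $n\ge n_0$ and $\ln n=\Omega(L)$.

The finite risk vectors of the mechanisms in (4), indexed by $x$, form a convex set. It is disjoint from the open convex set of vectors whose entries are all below $c\ln^3n$. A separating hyperplane gives a prior $\pi$ on $\{0,1\}^n$ under which every such mechanism has average risk at least $c\ln^3n$.

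Each group independently draws $x\sim\pi$. For each $j\in\{1,\dots,n\}$, a separate set of $s$ users holds $j-1$ if $x_j=1$, and $D-1$ otherwise. Choose $t$ independently and uniformly from $\{1,\dots,n\}$. Then $F_i(t)=s\sum_{j\le t}x_j$.

Since $s\epsilon\le1$, the message $Y_i$ is 1-differentially private as a function of $x$. So is the posterior mean of the vector of prefix sums. Hence $\mathbb E\operatorname{Var}(F_i(t)\mid t,Y_i)\ge cs^2\ln^3n$, and Lemma 5.1 applies. ∎

*Proof of Theorem 4.2.* The upper bound is Theorem 4.6. Under (1), Lemma 5.2 or Lemma 5.3 gives the lower bound $\Omega(kh^2/\epsilon^2)$. Lemma 5.4 gives the cubic term unless $L=O(1)$, in which case the first term dominates it. ∎

### 5.4 Consequences

For unbiased mechanisms, no side condition is needed.

**Corollary 5.5.** For every $m\ge1$, the optimal worst-case variance of an unbiased $\epsilon$-differentially private mechanism for range counts on $m$ records is $\Theta((h^2+L^3)/\epsilon^2)$.

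*Proof.* RLH gives the upper bound. If a mechanism has variance at most $V$, then $k$ independent copies give $\mathcal E(k,m)\le kV$. Take $k$ large enough for (1). ∎

With many groups, approximate privacy does not help.

**Corollary 5.6.** If $k\min\{1,\epsilon m\}^2\ge h^2$, then the lower bound of Theorem 4.2 also holds for $(\epsilon,\delta)$-differentially private messages with $\delta\le1/(100N)$.

*Proof.* With respect to changing $s\le1/\epsilon$ records, a message is $(s\epsilon,\delta')$-differentially private with $\delta'=3s\delta$. In Lemma 5.4 we have $\delta'\le1/n$, so (4) still applies.

In Lemma 5.3, discard any singular part of each message law and clip its density $q(\cdot\mid z)$ to $[e^{-\alpha},e^\alpha]$. This removes mass at most $\delta'$ and adds mass at most $\delta'$. Restore total mass 1 by moving density values towards 1. Each law changes by at most $\delta'$ in total variation. Since $k\delta'\le0.03$, the two original joint laws are within distance $8^{-1/2}+0.06<1/2$.

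It remains to replace the appeal to Lemma 5.2. Place the $s$ users of each group at $0$ or $D-1$ by a fair coin, and query $t=1$. The two message laws have total variation distance $\tau\le(e-1+2\delta')/(e+1)<1/2$. The coin's expected posterior variance is at least $(1-\tau)/4\ge1/8$. Lemma 5.1 again gives error at least $ks^2/8$. ∎

## 6 Concluding Remarks

The quadratic local bound and the cubic central bound are two ends of one formula. For a fixed population satisfying $N\ge h^3/\epsilon^2$, pooling into groups of size $m$ divides the optimal squared error by $\Theta(m)$, as long as $L=O(h^{2/3})$.

**Multidimensional range queries.** A similar bound holds for boxes in $[D]^d$, where budget splitting has variance of order $h^{3d}/\epsilon^2$ per group. For $d\ge2$, no recursion is needed. Constants below may depend on $d$.

**Proposition 6.1.** For fixed $d\ge2$, an unbiased protocol answers box queries with error $O(k(h^{2d}+L^{3d})/\epsilon^2)$. If $k\min\{1,\epsilon m\}^2\ge h^{2d}$, every protocol has error $\Omega(kh^{2d}/\epsilon^2)$.

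*Proof.* Each curator makes three releases, which together are $(\epsilon/2)$-private.

1. It runs $\mathrm{Cut}(h,\epsilon/(6d))$ on each coordinate.
2. It counts the resulting grid with the $d$-fold product of Tree, using budget $\epsilon/6$.
3. It samples one of the $(h+1)^d$ shapes of dyadic box, and reports the count of every box of that shape plus $\mathrm{Lap}(6/\epsilon)$.

By inclusion and exclusion, it suffices to treat queries $\prod_i[0,t_i)$. Round each $t_i<D$ down to the start of its cell. The product tree answers the rounded query with expected noise variance $O(L^{3d}/\epsilon^2)$, by Lemma 3.2 and the independence of the cuts.

The remainder is a disjoint union of at most $d$ boxes. By Lemma 3.1(a) and (b), the number $r$ of records in it satisfies $\mathbb Er^2=O(h^2/\epsilon^2)$. The remainder decomposes into $O(1)$ dyadic boxes of each shape. Multiply the noisy counts of the sampled shape by $(h+1)^d$. Given the cuts, this estimates $r$ without bias, with variance $O(h^{2d}/\epsilon^2+h^dr^2)$. Since $d+2\le2d$, the upper bound follows.

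For the lower bound, repeat Lemma 5.3 with $t$ uniform in $\{n,\dots,3n-1\}^d$ and

$$\Pr[u]=\Big(1+\gamma\prod_i\operatorname{sgn}(-u_i)\Big)\prod_i\frac1{2H|u_i|}.$$

The query $\prod_i[0,t_i)$ has mean $ks\,2^{-d}(1+\gamma)$. The kernel is the $d$th tensor power of the earlier one, so its Fourier transform is bounded by $4^d$. We may thus take $\gamma_1=c_dH^d/(\alpha\sqrt k)\le1$ for a small constant $c_d>0$. This gives $\Delta=\Omega(h^d\sqrt k/\epsilon)$, and the rest of the proof is unchanged. ∎

**Open questions.** Theorem 4.2 does not determine the error of biased protocols outside (1), which concerns only populations below $h^3/\epsilon^2$. Proposition 6.1 is shown to be tight only when $L=O(h^{2/3})$. Finally, our results are asymptotic. The constants in RLH are large and untuned, and we make no claim of gains at the domain sizes tested in [1].
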